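\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Jc}{\mathcal J}
\newcommand{\MI}{\mathrm I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Critical Window Length for Online Subspace Clustering\\ of Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
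This paper studies how memory trades against data in online subspace clustering, for independent Gaussian points from $S$ equally likely $d$-dimensional subspaces of $\R^N$. The subspaces are arbitrary except that their squared affinities are at most $1-\Delta$. The noise is no stronger than the signal, $2d\le N\le 2^d$, and $\mathrm{polylog}(Sd)/\sqrt d\le\Delta\le1/4$. In the worst case, and up to logarithmic factors, there is a critical window length $T_c=S/\Delta^2$. With $dT_c$ bits of memory, $T_c$ arrivals are necessary and, by exhaustive search, sufficient to label new points. With $M<dT_c$ bits, every algorithm needs $Sd\cdot dT_c/M$ arrivals. The requirement thus jumps by a factor $\Delta^2d$, and the jump persists without noise. Below $Sd/\Delta$ bits, no number of noisy arrivals suffices. For $Sd/\Delta\le M\le d^2$, a polynomial-time one-pass algorithm succeeds with $Sd\cdot dT_c/M$ arrivals, so the whole tradeoff is determined when $T_c\le d$.
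\end{abstract}

\noindent\textbf{Keywords:} Subspace clustering; sliding windows; online algorithms; memory--sample tradeoffs.

\section{Introduction and Problem Setup}
\label{sec:intro}

A method that processes a stream of high-dimensional data must decide what to keep. It can hold recent points, or it can fold each point into a running summary and discard it. This choice affects both its memory and the time it takes to respond when the source of the data changes.

Subspace clustering, which groups points by the subspace that contains them, offers examples of both designs. Madden, Becker and Dall'Anese~\cite{MBD} run sparse subspace clustering~\cite{EV} on a sliding window, whose length is set by a computational budget. Shen, Li and Xu~\cite{SLX} update a basis for the union of the subspaces. For $S$ independent subspaces of dimension $d$ in $\R^N$, a basis, or a window in which the points can represent one another, takes at least $NSd$ numbers. These works analyze particular optimization methods. The present paper asks what \emph{any} method can achieve with a given amount of memory.

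Concretely, points $x_1,x_2,\ldots\in\R^N$ arrive with hidden classes $a_1,a_2,\ldots$, following a Gaussian version of the semi-random model of~\cite{SEC}.\footnote{\emph{Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_k$ the Schatten $k$-norm, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. Mutual information $\MI$ and relative entropy $\KL$ are in nats, and $\TV$ is total variation. The symbols $\lesssim$, $\asymp$ and $\Oc$ hide absolute constants. ``With high probability'' (w.h.p.) means with probability $1-\Oc((Sd)^{-10})$. Our tail bounds for single points give any fixed exponent, so union bounds over polynomially many points are left implicit.}

\begin{assumption}\label{as:model}
There are $S\ge2$ subspaces $\Sc_a\subset\R^N$ of dimension $d$, with orthogonal projectors $P_a$, whose squared affinities satisfy $\tr(P_aP_b)/d\le1-\Delta$ for $a\ne b$. The pairs $(a_t,x_t)$ are independent, $a_t$ is uniform on $\{1,\ldots,S\}$, and given $a_t=a$,
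\[
x_t\sim\mathcal N(0,\Sigma_a),\qquad \Sigma_a=P_a/d+\sigma^2I/N,\qquad 0\le\sigma\le1 .
\]
\end{assumption}

\begin{assumption}\label{as:size}
Let $\ell=\lceil\log_2(Sd)\rceil$ and $L=\ell^{30}$. The dimension $d$ exceeds an absolute constant, $2d\le N\le2^d$, $0<\Delta\le1/4$, and $\Delta^2d\ge L$.
\end{assumption}

Both assumptions are in force throughout. The subspaces may be dependent and may intersect. An algorithm knows $N,S,d,\Delta$, but not the \emph{instance}, that is, the subspaces and $\sigma$.

An \emph{$M$-bit algorithm} keeps a state in $\{0,1\}^M$ between arrivals. It updates the state by an arbitrary, possibly randomized and time-dependent, function of the state and the new point. After $n$ arrivals, the state determines a rule $h:\R^N\to\{1,\ldots,S\}$. The \emph{accuracy} is $\E\max_\pi\Pb(h(x)=\pi(a)\mid h)$, where $(a,x)$ is a fresh pair and $\pi$ ranges over permutations. Let $n^*(M)$ be the least $n$ for which some $M$-bit algorithm has accuracy at least $3/4$ on every instance. Two questions arise:
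\begin{enumerate}[wide,labelindent=6pt,itemsep=.2em]
\item[(q1)] How small can $M$ be if clustering is to be possible at all?
\item[(q2)] Can a window be replaced by a smaller summary without slowing the response?
\end{enumerate}
The answers involve the \emph{critical window length} $T_c=S/\Delta^2$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:size}, the following hold for an absolute constant $c>0$.
\begin{enumerate}[label=\roman*),itemsep=.2em]
\item If $M\le cSd/\Delta$, then $n^*(M)=\infty$.
\item If $M\le c\,dT_c$, then $n^*(M)\ge c\,Sd\cdot dT_c/M$. If $LSd/\Delta\le M\le d^2$, then $n^*(M)\le L\,Sd\cdot dT_c/M$.
\item For every $M$, $n^*(M)\ge c\,T_c$. If $M\ge L\,dT_c$, then $n^*(M)\le L\,T_c$.
\end{enumerate}
\end{theorem}

Thus a window of about $T_c$ points, each compressed to about $d$ bits, responds as quickly as unlimited memory does. Once the memory falls a polylogarithmic factor below this level, the response time rises from about $T_c$ to at least order $Sd$, which is the number of points needed to span all of the subspaces. Beyond the jump, and for $M\le d^2$, arrivals and memory are inversely proportional until clustering becomes impossible. The ambient dimension $N$ does not appear.

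Memory--sample tradeoffs are known for parity learning~\cite{Raz}, noiseless regression~\cite{SSV,OAI} and sparse correlation detection~\cite{DS}, and are studied for Gaussian mixtures and related problems in~\cite{MST}. The closest lower bounds we know are those of~\cite{BBS,FKL}. They concern labeled clusters that differ in their means, and they decay steadily with the number of samples. Here the required memory stays at $dT_c$, up to logarithmic factors, over the entire range $LT_c\le n\le Sd$. We know of no earlier matching bounds on memory and arrivals for subspace clustering.

Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:window} and~\ref{sec:online} give the algorithms with and without a window.

\section{Memory Lower Bounds}
\label{sec:lower}

The bounds of this section apply to a more powerful learner. An \emph{$M$-bit summary} is any function $Z$, with at most $2^M$ values, of the points $x_1,\ldots,x_n$, their true classes, and independent random bits. The rule $h$ may depend on $Z$ and on those bits. Two cases are considered: noisy data ($\sigma=1$) and noiseless data ($\sigma=0$).

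Equip $\mathrm{SO}(D)$, $D\ge d$, with the geodesic distance induced by $\|\cdot\|_F$, and $\mathrm{SO}(D)^S$ with the product metric. Haar measure on the product satisfies
\begin{equation}\label{eq:lsi}
\Ent(f)\lesssim D^{-1}\,\E\big[f\,\|\nabla\ln f\|^2\big],
\qquad
W_2^2(\nu,\mathrm{Haar})\lesssim D^{-1}\KL(\nu\,\|\,\mathrm{Haar})
\end{equation}
for smooth $f>0$ and probability measures $\nu$. Here $\Ent(f)=\E f\ln(f/\E f)$, and $W_2$ is the Wasserstein distance. The first inequality is the logarithmic Sobolev inequality of~\cite[Ch.~5]{Meckes}, and it implies the second~\cite{OV}. It also implies that a $1$-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-c'Du^2}$, for an absolute constant $c'>0$.

Both proofs use the following coupling. Let $O=(O_1,\ldots,O_S)$ be Haar distributed. Let $\Omega$ be side information that includes the random bits and is independent of $O$, and let $\pi$ be any random permutation. Then $\MI(O;\Omega,Z,\pi)\le\MI(O;Z\mid\Omega)+S\ln S$. Applying the second inequality in~\eqref{eq:lsi} to the law of $O$ given $(\Omega,Z,\pi)$ produces a Haar distributed $O'$, \emph{independent of $(\Omega,Z,\pi)$}, with
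\begin{equation}\label{eq:couple}
\E\sum_a\dist(O_a,O_a')^2\lesssim\frac{\MI(O;Z\mid\Omega)+S\ln S}{D}.
\end{equation}
Suppose that $Q_{O_a}$ are laws on $\R^N$ whose Haar average $\bar Q$ does not depend on $a$. Since $\sum_a\bar Q(h=\pi(a))=1$, we obtain
\begin{equation}\label{eq:acc}
\frac1S\sum_a\E\,Q_{O_a}(h=\pi(a))\le\frac1S+\frac1S\sum_a\E\TV(Q_{O_a},Q_{O_a'}).
\end{equation}

\begin{theorem}\label{thm:noisy}
Define
\[
\mathcal E(M,n)=\frac{\Delta M}{Sd}\,\min\Big\{1,\ \Delta\Big(1+\frac n{Sd}\Big)\Big\}.
\]
For every $M$-bit summary of $n$ points, there is an instance with $\sigma=1$ on which the accuracy is at most $1/S+\Oc\big(\sqrt{\mathcal E(M,n)+\ell/d}\,\big)$.
\end{theorem}

\begin{proof}
Take $D=N-d$, let $R_a$ be the first $d$ columns of $O_a$, and let $\Sc_a$ have the orthonormal basis
\[
U_a=\begin{bmatrix}\sqrt{1-2\Delta}\,I_d\\ \sqrt{2\Delta}\,R_a\end{bmatrix}.
\]
For $a\ne b$, the function $\tr(R_a^TR_b)$ of $O_a$ has mean zero and is $\sqrt d$-Lipschitz. With probability at least $1-1/d$, all of these traces are at most $d/2$. In that case
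\[
\tr(P_aP_b)=\|(1-2\Delta)I+2\Delta R_a^TR_b\|_F^2\le\big(1-2\Delta(1-2\Delta)\big)d\le(1-\Delta)d .
\]
It therefore suffices to bound the accuracy averaged over $O$.

Write $x_t=U_{a_t}z_t/\sqrt d+\text{noise}$, with $z_t\sim\mathcal N(0,I_d)$. The last $D$ coordinates of $\sqrt N x_t$ are
\[
\rho R_{a_t}z_t+g_t,\qquad g_t\sim\mathcal N(0,I_D),\qquad \rho^2=2\Delta N/d\le4\Delta D/d .
\]
Let $\Omega$ consist of the classes, the $z_t$, the noise in the first $d$ coordinates, and the random bits. Let $\Lambda=\max_a\|\sum_{t:a_t=a}z_tz_t^T\|$. The standard tail bounds for Gaussian matrices and binomial variables~\cite{Vershynin} give $\E\Lambda\lesssim d+n/S$.

Fix $\Omega$ and set $p_\zeta(O)=\Pb(Z=\zeta\mid O,\Omega)$. This function is either identically zero, or smooth and positive. Differentiating the Gaussian density gives
\[
\nabla_{R_a}\ln p_\zeta=\rho\sum_{t:a_t=a}\E[g_t\mid Z=\zeta,O,\Omega]\,z_t^T .
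\]
A standard Gaussian vector, conditioned on an event of probability $p$, has a mean of squared norm at most $2\ln(1/p)$; this is Jensen's inequality applied to its moment generating function. Hence $\|\nabla\ln p_\zeta\|^2\le2\rho^2\Lambda\ln(1/p_\zeta)$, and the Riemannian gradient is no longer than the Euclidean one. Since $\sum_\zeta p_\zeta\ln(1/p_\zeta)\le M$, inequality~\eqref{eq:lsi} yields
\[
\MI(O;Z\mid\Omega)=\E\sum_\zeta\Ent(p_\zeta)\lesssim\frac{\rho^2M\,\E\Lambda}{D}\lesssim\Delta M\Big(1+\frac n{Sd}\Big).
\]
We also have $\MI(O;Z\mid\Omega)\le M$.

Let $Q_{O_a}$ be the law of a fresh point of class $a$. Revealing its vector $z$ shows that $\KL(Q_{O_a}\|Q_{O_a'})\le\frac12\rho^2\|R_a-R_a'\|_F^2$. By~\eqref{eq:couple},
\begin{equation}\label{eq:kl}
\frac1S\sum_a\E\KL(Q_{O_a}\|Q_{O_a'})\lesssim\frac{\Delta}{Sd}\big(\MI(O;Z\mid\Omega)+S\ln S\big)\lesssim\mathcal E(M,n)+\frac\ell d .
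\end{equation}
Take $\pi$ to be the best permutation, and apply Pinsker's inequality in~\eqref{eq:acc}.
\end{proof}

The gradient estimate follows the treatment of quantized samples in~\cite{BHO}, and its conversion to mutual information follows~\cite{ALPC}. The use of data processing inequalities to show that a classifier must remember its training data is developed in~\cite{FKL}.

A windowed method can revise the label of a point for as long as it holds that point. The next statement covers such delays.

\begin{corollary}
Suppose an $M$-bit algorithm reads $n$ points and writes their labels on a write-only tape, each at a time of its choosing. Let $M'=M+\lceil n\log_2(S+1)\rceil$. On some instance with $\sigma=1$, the expected fraction of correct labels, under the best permutation, is at most
\[
1/S+\Oc\Big(\sqrt{\mathcal E(M',n)+\ell/d+S\ln S/n}\Big).
\]
\end{corollary}

\begin{proof}
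Use the same random instance and fix the random bits. The state and the tape at time $t$ form an $M'$-bit summary $Z_t$, and
\[
\MI(a_{1:t};Z_t)\le\MI(a_{1:t-1};Z_{t-1})+\MI(a_{1:t};x_t\mid Z_{t-1}).
\]
The last term is at most the expected relative entropy of the law of $x_t$ given $(a_{1:t},Z_{t-1})$ with respect to $\bar Q$. By joint convexity and~\eqref{eq:kl}, this is $\Oc(\mathcal E(M',n)+\ell/d)$. Sum over $t$, and add $S\ln S$ for the permutation $\pi$. If $a_{1:n}$ were independent of $(Z_n,\pi)$, the number of correct labels would be binomial with mean $n/S$. Hoeffding's lemma and the variational formula for $\KL$ therefore bound its actual mean by $n/S+\sqrt{n\,\MI(a_{1:n};Z_n,\pi)/2}$.
\end{proof}

Next, we show that the jump at $dT_c$ bits does not depend on noise.

\begin{theorem}\label{thm:clean}
For every $M$-bit summary of $n\le Sd/4$ points, there is an instance with $\sigma=0$ on which the accuracy is at most
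\[
\frac1S+\Oc\bigg(\sqrt{\min\Big\{\frac M{dT_c},\frac n{T_c}\Big\}+\frac\ell d}\ \bigg).
\]
\end{theorem}

\begin{proof}
Take $D=\lceil d/(1-2\Delta)\rceil\le2d$, so that $D-d\le5\Delta d$. Draw the $\Sc_a$ independently and uniformly in $\R^D\subset\R^N$. For $a\neq b$, the quantity $\tr(P_aP_b)$ has mean $d^2/D\le(1-2\Delta)d$ and is $2\sqrt d$-Lipschitz in a rotation of $\Sc_a$. With probability $1-\Oc(1/d)$, Assumption~\ref{as:model} holds and each class $a$ occurs $n_a\le d/2$ times. Condition on a sequence of classes with the latter property.

Let $V_a$ be the span of the observed points of class $a$. The $V_a$ are independent and uniform, so we may write $V_a$ as the span of the first $n_a$ columns of a Haar matrix $O_a$. Given the data and the random bits, $\Sc_a=V_a\oplus V_a^+$, where $V_a^+$ is a uniform $(d-n_a)$-dimensional subspace of $V_a^\perp\subset\R^D$. Let $Q_{O_a}$ be the law of a fresh point of class $a$, averaged over $V_a^+$.

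We first check that this averaging changes the accuracy by $\Oc(d^{-1/2})$. The probability that $h$ assigns label $j$ to a point of $\Sc_a$ is the average of a function $F_j$ over the unit sphere of $V_a^+$. Here $F_j\ge0$ is defined on the unit sphere of $V_a^\perp$, by integrating out the radius and the component in $V_a$, and $\sum_jF_j=1$. The second moment of this average is $\E F_j(u)F_j(u')$, for independent uniform unit vectors $u,u'\in V_a^+$. Their inner product $\tau$ is symmetric, with $\E\tau^2=1/(d-n_a)$. By the Funk--Hecke formula and Laplace's integral~\cite[Ch.~2]{AH}, the eigenvalue of this quadratic form on spherical harmonics of degree $p$ is
\[
\E\big(\tau+\mathrm i\,\eta\sqrt{1-\tau^2}\big)^p ,
\]
where $\eta$ is a coordinate of an independent uniform unit vector in $\R^{D-n_a-1}$. The eigenvalue vanishes for $p=1$, and has modulus at most $\E(\tau^2+\eta^2)\lesssim1/d$ for $p\ge2$. Thus the variances of the $S$ label probabilities sum to $\Oc(1/d)$, and their largest deviation has mean $\Oc(d^{-1/2})$.

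It remains to bound the right side of~\eqref{eq:acc}, with $\pi$ the best permutation for the laws $Q_{O_a}$. Under $Q_{O_a}$, the norm of the point has a fixed law and is independent of its direction $u$. In particular, the Haar average of $Q_{O_a}$ does not depend on $a$. If $n_a=0$, then $Q_{O_a}$ does not depend on $O_a$. Otherwise, write $u=u_\parallel+u_\perp$ along $V_a$ and $V_a^\perp$. Then $\|u_\parallel\|^2\sim\mathrm{Beta}(\frac{n_a}2,\frac{d-n_a}2)$, whereas a uniform direction gives $\mathrm{Beta}(\frac{n_a}2,\frac{D-n_a}2)$. So $u$ has density proportional to $\|u_\perp\|^{d-D}$ on the sphere.

Rotate $V_a$ with a skew-symmetric velocity $A$. The logarithmic derivative of the density is $(D-d)\ip{u_\perp}{Au_\parallel}/\|u_\perp\|^2$. Since $\E[\|u_\parallel\|^2/\|u_\perp\|^2]=n_a/(d-n_a-2)$, its second moment is at most
\[
\frac{(D-d)^2\,\|A\|_F^2}{(d-n_a-2)(D-n_a)}\lesssim\Delta^2\|A\|_F^2 .
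\]
Integrate along a path of rotations. Any two $n_a$-dimensional subspaces are joined by such a path of length $\Oc(\sqrt{n_a})$, through their principal angles. Hence
\[
\TV(Q_{O_a},Q_{O_a'})\lesssim\Delta\min\{\dist(O_a,O_a'),\sqrt{n_a}\}.
\]
The result follows from~\eqref{eq:couple}, \eqref{eq:acc}, the bound $\MI(O;Z\mid\Omega)\le M$, and Cauchy--Schwarz.
\end{proof}

Accuracy $3/4$ exceeds $1/S$ by at least $1/4$. Theorem~\ref{thm:noisy} therefore forces $\mathcal E(M,n)\gtrsim1$, which gives the lower bounds in parts i) and ii) of Theorem~\ref{thm:main}. Theorem~\ref{thm:clean} gives the one in part iii), because $T_c\le Sd/4$.

\section{Clustering with a Window}
\label{sec:window}

Both algorithms use quadratic features of a random sketch. Fix an integer $r$ with $\ell^5\le r\le d$. Let $\Phi\in\{\pm1\}^{N\times r}$ have $8\ell$-wise independent uniform entries; such a matrix is specified by a seed of $\Oc(\ell\log N)=\Oc(\ell d)$ bits. Form $\hat y$ from $y=\Phi^Tx$ by clipping each coordinate to $[-d,d]$ and rounding it toward zero to a multiple of $d^{-3}$. With $m=\binom r2$ and a small absolute constant $c_0$, define
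\[
\phi(x)=c_0\,(\hat y_i\hat y_j)_{i<j}\in\R^m,\qquad \mu_a=\E[\phi(x)\mid a,\Phi],\qquad s^2=c_0^2\,m\Delta/d .
\]

\begin{lemma}\label{lem:feat}
W.h.p.\ over $\Phi$, the following hold for all $a\ne b$.
\begin{enumerate}[label=(\alph*),itemsep=.1em]
\item $\E[\exp|\ip u{\phi-\mu_a}|\mid a,\Phi]\le2$ for every unit vector $u$.
\item $\|\mu_a\|^2\lesssim r$ and $\|\mu_a-\mu_b\|\ge s$.
\item If $r=d$, then $\big|\|\mu_a\|^2-\kappa\big|\le s^2/200$ for a number $\kappa$ that does not depend on $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\tr\Sigma_a\le2$ and $\|\Sigma_a\|\le2/d$. For fully independent signs, the Hanson--Wright inequality and a net of size $9^r$ give $\E\|\Phi^T\Sigma_a\Phi\|^\ell\le2^{\Oc(\ell)}$~\cite[Chs.~4, 6]{Vershynin}. Therefore $\E\tr[(\Phi^T\Sigma_a\Phi)^\ell]\le2^{\Oc(\ell)}$. This expectation is unchanged under $8\ell$-wise independence, so $\|\Phi^T\Sigma_a\Phi\|\lesssim1$ w.h.p. Hanson--Wright for the Gaussian vector $y$ now gives (a) for the unrounded features. Rounding changes $\phi/c_0$ by at most $2d^{-5/2}\|y\|+2\|y\|^2\mathbf 1\{\|y\|>d\}$. This variable has subexponential norm $\Oc(1)$ and mean $\Oc(d^{-2})$. Thus (a) holds for small $c_0$, and rounding moves each $\mu_a$ by $\Oc(d^{-2})$.

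For symmetric $A$, consider $\sum_{i<j}(\Phi_i^TA\Phi_j)^2$, where the $\Phi_i$ are the columns of $\Phi$. Its mean is $m\|A\|_F^2$. Its variance is $\Oc(r^3\|A\|_F^4)$, since terms with disjoint indices are uncorrelated. A polynomial $F$ of degree four in independent signs satisfies $\|F\|_{L^{2\ell}}\le(2\ell-1)^2\|F\|_{L^2}$~\cite[Ch.~9]{OD}, and these moments are also unchanged. So w.h.p.\ the sum is $m\|A\|_F^2(1+\Oc(\ell^2/\sqrt r))$.

Apply this to $\Sigma_a-\Sigma_b$, whose squared Frobenius norm is at least $2\Delta/d$, and to $\Sigma_a$, whose squared Frobenius norm is at most $4/d$ and does not depend on $a$. This gives (b). It gives (c) because $\ell^2\sqrt d=o(\Delta d)$.
\end{proof}

From now on, $\Phi$ is fixed and satisfies the lemma. Part (a) and Minkowski's inequality imply, for any fixed matrix $A$ and a point of class $a$,
\begin{equation}\label{eq:mom}
\|A^T(\phi-\mu_a)\|_{L^{2\ell}}\lesssim\ell\,\|A\|_F .
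\end{equation}

The window algorithm takes $r=d$ and $n_1=\lceil\ell^5/\Delta^2\rceil\le d$. It stores $\hat y$ for two batches of $\lceil1.5Sn_1\rceil$ points each. For a set $\Ic$ of $n_1$ points from the first batch and a set $\Jc$ of $n_1$ points from the second, define the \emph{score} $\ip{\bar\phi_\Ic}{\bar\phi_\Jc}$, where a bar denotes an average. By exhaustive search, choose disjoint sets $\Ic_1,\ldots,\Ic_S$ and disjoint sets $\Jc_1,\ldots,\Jc_S$ that maximize the smallest score of a pair $(\Ic_j,\Jc_j)$. The rule is $h(x)=\arg\max_j\ip{\phi(x)}{\bar\phi_{\Jc_j}}$.

\begin{theorem}\label{thm:window}
The window algorithm uses $\Oc(\ell^5T_c)$ points and $\Oc(\ell^6dT_c)$ bits. Its accuracy is $1-\Oc((Sd)^{-10})$ on every instance.
\end{theorem}

\begin{proof}
The costs are immediate. W.h.p., each class occurs between $n_1$ and $1.7n_1$ times in each batch; condition on the classes. By Lemma~\ref{lem:feat} and~\eqref{eq:mom}, w.h.p.\ all stored features satisfy $\|\phi_t\|\lesssim\ell d$, and $|\ip{\phi_t}{\phi_{t'}}|\lesssim\ell^2d$ for $t\ne t'$. Expanding the square gives $\|\bar\phi_\Jc\|\lesssim\ell d/\sqrt{n_1}$ for every $\Jc$.

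Given the second batch, Lemma~\ref{lem:feat}(a) implies
\[
\Pb\big(|\ip{\bar\phi_\Ic-\bar\mu_\Ic}{\bar\phi_\Jc}|>u\|\bar\phi_\Jc\|\big)\le(2e^{-u})^{n_1}.
\]
There are $e^{\Oc(n_1\ell)}$ pairs $(\Ic,\Jc)$. Taking $u\asymp\ell$, all of these inner products are w.h.p.\ $\Oc(\ell^2d/\sqrt{n_1})=o(s^2)$. Also, $|\ip{\mu_a}{\phi_t-\mu_{a_t}}|\lesssim\ell\sqrt d=o(s^2)$ for all $a$ and $t$. Let $\Theta(\Ic,\Jc)$ be the average of $\frac12\|\mu_{a_t}-\mu_{a_{t'}}\|^2$ over $\Ic\times\Jc$. With Lemma~\ref{lem:feat}(c), we obtain
\begin{equation}\label{eq:score}
\big|\ip{\bar\phi_\Ic}{\bar\phi_\Jc}-\kappa+\Theta(\Ic,\Jc)\big|\le s^2/100 .
\end{equation}
The same bound holds w.h.p.\ when $\Ic$ is a single fresh point and $\Jc$ is one of the $S$ chosen sets.

Sets that follow the true classes have $\Theta=0$, so every chosen pair has $\Theta\le s^2/50$. For each $j$, some point of $\Ic_j$, of class $b_j$ say, therefore has $\Theta\le s^2/50$ against $\Jc_j$. At least $24/25$ of $\Jc_j$ then belongs to class $b_j$. The $b_j$ are distinct, because $2\cdot24/25>1.7$. By~\eqref{eq:score}, a fresh point of class $b_j$ scores at least $\kappa-0.03s^2$ against $\Jc_j$, and at most $\kappa-0.47s^2$ against every other chosen set.
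\end{proof}

This completes part iii) of Theorem~\ref{thm:main}. Clustering subspaces by inner products, and projecting first to a dimension of order $d$, come from~\cite{HB,HTB}.

\section{Online Spectral Clustering without a Window}
\label{sec:online}

Let $LSd/\Delta\le M\le d^2$ and take $r=\lfloor\sqrt{M/\ell^6}\rfloor$, which satisfies $\max\{S,\ell^5\}\le r\le d$. The memory now holds only polylogarithmically many feature vectors, so in general it cannot hold $S$ eigenvectors or $S$ class means. The algorithm instead maintains disjoint subsets of $\R^N$, called \emph{live cells}, and splits all of them along the same few directions.

Given the live cells, define a random vector $\delta$ as follows. Draw $x$ from the law of the stream. If $x$ is in no live cell, set $\delta=0$. Otherwise, draw $x'$ from the same law conditioned on the cell of $x$, and set $\delta=(\phi(x)-\phi(x'))/\sqrt2$. The parameters are
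\[
k=2\ell+2,\qquad q=70\ell,\qquad \epsilon=\ell^{-5},\qquad \lambda_*=\frac{s^2}{32S},\qquad n_0=\Big\lceil\frac{\ell^{16}r^2}{\lambda_*^2}\Big\rceil .
\]
Note that $\lambda_*\asymp r^2\Delta/(Sd)\gtrsim\ell^{24}$ and $r/\lambda_*\gtrsim S$.

Start with the single live cell $\R^N$. For $\lambda=d^2,\,2^{-1/k}d^2,\,2^{-2/k}d^2,\ldots$, as long as $\lambda\ge\lambda_*$, perform the following \emph{phase}.
\begin{enumerate}[wide,labelindent=6pt,itemsep=.3em]
\item[{[A1]}] Let $\Gamma_0,\ldots,\Gamma_\ell$ be $m\times n_0$ matrices whose columns are independent copies of $\delta/\sqrt{n_0}$. For independent uniform sign vectors $\xi_1,\ldots,\xi_q$, compute
\[
v_j=W\xi_j,\qquad W=(\Gamma_\ell\Gamma_\ell^T)\cdots(\Gamma_1\Gamma_1^T)\,\Gamma_0 .
\]
\item[{[A2]}] Let $w=\lambda^{\ell+1}/10$, and draw each $\beta_j$ uniformly from $\{0,w/d,\ldots,(d-1)w/d\}$. Split every live cell according to the $q$ integers $\lfloor(\ip{v_j}{\phi(x)}-\beta_j)/w\rfloor$.
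\item[{[A3]}] Read $S\ell^2$ points. The pieces that receive at least $\ell^2/2$ of them are the new live cells.
\end{enumerate}
There are $\Oc(\ell^2)$ phases and never more than $2S$ live cells. At the end, the first $S$ live cells (or all, if there are fewer) receive distinct labels. All other points receive label $1$.

The matrices in [A1] are not stored. To generate $\Gamma_t$, read $n_0$ points and count the number $n_B$ in each live cell $B$. Then pair consecutive later arrivals within each $B$, until $B$ has produced $n_B$ pairs. Up to order, these pairs give the columns from live cells exactly the required law, and the other columns are zero. Each product $\Gamma_0\xi$ or $\Gamma_t\Gamma_t^Tv$ is a sum over columns, so a column is used once and discarded.

For the analysis only, let $\Pi$ project onto the span of the differences $\mu_a-\mu_b$, and define
\[
C=\E[\Pi\delta\delta^T\Pi]=\sum_{B\text{ live}}\Pb(B)\Cov(\Pi\phi\mid B).
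\]
Splitting or removing cells can only decrease $C$ in the semidefinite order.

\begin{lemma}\label{lem:phase}
Suppose $\|C\|_k\le\lambda$ at the start of a phase, and let $C'$ be the value of $C$ at its end. W.h.p.:
\begin{enumerate}[label=(\alph*),itemsep=.1em]
\item all pieces of probability at least $0.9/S$ become live, and no piece of probability below $1/(8S)$ does;
\item $\|W\|_F\lesssim\epsilon\lambda^{\ell+1}$;
\item $\|C'\|_k\le2^{-1/k}\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first half of (a) is a Chernoff bound. A piece of probability $p<1/(8S)$ becomes live with probability at most $(2eSp)^{\ell^2/2}\le2eSp\,(e/4)^{\ell^2/2-1}$. Summing over the pieces proves the second half.

\emph{Concentration.} Let $X_1,\ldots,X_{n_0}$ be independent copies of a vector $X$ of dimension $2^{\Oc(\ell)}$, with $\|X\|_{L^{2\ell}}^2\le b$. After truncation at $\|X\|^2\asymp b$, the matrix Bernstein inequality~\cite[Ch.~5]{Vershynin} gives, w.h.p.,
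\begin{equation}\label{eq:bern}
\Big\|\frac1{n_0}\sum_iX_iX_i^T-\E XX^T\Big\|\lesssim\sqrt{\frac{\ell b\,\|\E XX^T\|}{n_0}}+\frac{\ell b}{n_0}.
\end{equation}
On the event that $x$ is in a live cell, each of $x$ and $x'$ has the law of the stream restricted to the live cells. Moreover, $\Pi^\perp$ annihilates the differences of the means. So $\|\E\,\Pi^\perp\delta\delta^T\Pi^\perp\|\lesssim1$, and~\eqref{eq:mom} holds with $\Pi^\perp\delta$ in place of $\phi-\mu_a$.

We apply~\eqref{eq:bern} three times, using $r^2/n_0\le\ell^{-16}\lambda^2$ and $r/n_0\lesssim\ell^{-16}\lambda$. Write $H_t=\Pi\Gamma_t$.
\begin{itemize}[itemsep=.1em]
\item For $X=\Pi\delta$, we have $b\lesssim r+\ell^2S\lesssim\ell^2r$. Hence $\|H_tH_t^T-C\|\lesssim\ell^{-6}\lambda$.
\item For $X=\Pi^\perp\delta$, we have $b\lesssim\ell^2r^2$. Hence $\|\Pi^\perp\Gamma_t\|^2\lesssim\ell^{-13}\lambda^2$. The moment bound also gives $\|\Pi^\perp\Gamma_t\|_F^2\lesssim\ell^2r^2$.
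\item For $X=\Gamma_{t-1}^T\Pi^\perp\delta$, conditionally on $\Gamma_{t-1}$, we have $\|\E XX^T\|\lesssim\ell^{-13}\lambda^2$ and $b\lesssim\ell^4r^2$. Hence $\|\Gamma_t^T\Pi^\perp\Gamma_{t-1}\|^2\lesssim\ell^{-11}\lambda^2$.
\end{itemize}
All of these matrices have rank at most $m\le2^k$, so $\|\cdot\|_k\le2\|\cdot\|$ for each of them. Set $G_t=\Gamma_t^T\Gamma_{t-1}$. Since $\sqrt\lambda=o(\epsilon\lambda)$, we conclude that
\begin{equation}\label{eq:three}
\|H_tH_t^T-C\|_k\le\epsilon\lambda,\qquad\|G_t-H_t^TH_{t-1}\|_k\le\epsilon\lambda,\qquad\|\Gamma_t\|_k\le\epsilon\lambda .
\end{equation}
In particular, $\|H_t\|_{2k}^2\le(1+\epsilon)\lambda$ and $\|G_t\|_k\le(1+2\epsilon)\lambda$.

\emph{The product.} The product $W=\Gamma_\ell G_\ell\cdots G_1$ has $k/2$ factors. H\"older's inequality for Schatten norms gives $\|W\|_F\le\epsilon(1+2\epsilon)^\ell\lambda^{\ell+1}$, which is (b).

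Similarly, $C^{1/2}W=(C^{1/2}H_\ell)G_\ell\cdots G_1$. Replace each $G_t$ by $H_t^TH_{t-1}$, which yields $C^{1/2}(H_\ell H_\ell^T)\cdots(H_1H_1^T)H_0$. Then replace each $H_tH_t^T$ by $C$. By~\eqref{eq:three} and H\"older's inequality, each of these $2\ell$ replacements costs $\Oc(\epsilon\lambda^{\ell+1})$ in Frobenius norm. Thus
\begin{equation}\label{eq:prod}
\|C^{1/2}(W-C^\ell H_0)\|_F\lesssim\ell\epsilon\lambda^{\ell+1},\qquad
\E_\delta\|W^T\delta\|^2\lesssim\|C^{1/2}W\|_F^2+\|W\|_F^2\lesssim\lambda^k .
\end{equation}

\emph{The split.} Fix $W$, and call a pair $x,x'$ \emph{far} if $\|W^T(\phi(x)-\phi(x'))\|\ge2w$. For a far pair, the Paley--Zygmund inequality gives $|\ip{v_j}{\phi(x)-\phi(x')}|\ge w$ with probability at least $3/16$. The pair therefore stays in one piece with probability at most $(13/16)^q\le2^{-20\ell}$. By~\eqref{eq:prod} and Markov's inequality, w.h.p.\ the far pairs that stay together contribute $\Oc(2^{-10\ell}\lambda^k)$ to $\E_\delta\|W^T\delta\|^2$.

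Let $\delta'$ be defined from the new live cells. Within a new live cell $B'\subset B$, the new law of the pair has density $\Pb(B)/\Pb(B')\le8S$ relative to the old law. Pairs that are not far contribute at most $2w^2$. Hence
\[
\E_{\delta'}\|W^T\delta'\|^2\le2w^2+\Oc(S2^{-10\ell}\lambda^k)\le\lambda^k/49 .
\]
Removing the component $\Pi^\perp\delta'$ gives $\|C'^{1/2}W\|_F\le\lambda^{\ell+1}/7+\Oc(\|W\|_F)$. Since $C'\preceq C$, part (b) and~\eqref{eq:prod} imply $\|C'^{1/2}C^\ell H_0\|_F\le\lambda^{\ell+1}/2$.

Finally, $\tr C'^k\le\tr(C'C^{k-1})$, because $u^TC^{k-1}u\ge(u^TCu)^{k-1}\ge(u^TC'u)^{k-1}$ for each unit eigenvector $u$ of $C'$. One more application of H\"older's inequality gives
\[
\tr C'^k\le\|C'^{1/2}C^\ell H_0\|_F^2+\tr\big(C'C^\ell(C-H_0H_0^T)C^\ell\big)\le\big(\tfrac14+\epsilon\big)\lambda^k\le\tfrac12\lambda^k .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:online}
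If $LSd/\Delta\le M\le d^2$, then algorithm {\rm[A1]--[A3]} uses at most $M$ bits, polynomially many arithmetic operations, and $\Oc(\ell^{25}S^2d^2/(\Delta^2M))$ arrivals. Its accuracy is $1-\Oc(1/\ell)$ on every instance.
\end{theorem}

\begin{proof}
Initially, $\|C\|_k\le\tr C\lesssim r+S$, which is below $d^2$. By induction, except with probability $o(1/\ell)$, Lemma~\ref{lem:phase} holds in every phase and $\|C\|<\lambda_*$ at the end.

Call class $a$ \emph{intact} if, in every phase and for every $j$, the number $\ip{v_j}{\mu_a}$ is farther than $20\ell\|v_j\|$ from the grid $\beta_j+w\mathbb Z$. Given $W$ as in Lemma~\ref{lem:phase}(b), we have $\E\|v_j\|\le\|W\|_F\lesssim\epsilon w$. Each of these $\Oc(\ell^3)$ conditions thus fails with probability $\Oc(\ell\epsilon+1/d)$. The number $K$ of classes that are not intact satisfies $\E K=\Oc(S/\ell)$.

By Lemma~\ref{lem:feat}(a), all but a fraction $\Oc(\ell^3e^{-20\ell})$ of an intact class stays in one cell throughout. By Lemma~\ref{lem:phase}(a), that cell stays live.

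Suppose two intact classes $a\ne b$ end in the same cell. Let $u$ be the unit vector along $\mu_a-\mu_b$. Along $u$, the mean of the cell is at least $s/2$ away from one of the class means, say $\mu_a$. The points of class $a$ in the cell with $|\ip u{\phi-\mu_a}|\le s/4$ have probability at least $1/(2S)$. Therefore $u^TCu\ge s^2/(32S)=\lambda_*$, a contradiction.

The remaining live cells have total probability at most $K/S+o(1/S)$, and each has probability at least $1/(8S)$. There are thus at most $8K$ of them, and at most $S+7K$ live cells in all. At most $7K$ intact classes fail to receive their own label. The error is at most $8K/S+o(1/\ell)$, which proves the accuracy claim.

Every live cell has probability at least $1/(8S)$, and $n_0\gtrsim\ell^{16}S$. By Chernoff bounds, each $\Gamma_t$ takes $\Oc(n_0)$ arrivals w.h.p.; the algorithm stops if this budget is exceeded. The total is $\Oc(\ell^3n_0)$ arrivals, as claimed.

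Each entry of a vector $v_j$ is a known scalar times an integer of $\Oc(\ell^2)$ bits, so it is stored exactly. The $\Oc(\ell^3)$ vectors take $\Oc(\ell^5r^2)$ bits. A cell is named by its parent and $q$ integers, so the $\Oc(S\ell^2)$ names and counters take $\Oc(S\ell^5)$ bits. At most one point per cell waits for a partner, which takes $\Oc(Sr\ell)$ bits. The signs in $\xi_j$ are drawn as needed. With the seed for $\Phi$, the total is $\Oc(\ell^5r^2)\le M$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The Schatten-norm potential and its decrease under random splits are adapted from the batch algorithm of~\cite{DKKLT}, and the trace inequality appears in~\cite{JLT}. Power iteration on fresh batches is used in~\cite{MCJ,DKPP}. The difficulty here is that a batch is smaller than the feature dimension, so $\Gamma_t\Gamma_t^T$ need not be close to its mean. The proof controls the products $G_t$ of consecutive batches instead.

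\begin{remark}
Suppose the subspaces are occasionally replaced by new ones. Either algorithm can be run in repeated cycles, labeling with the rule from the last completed cycle. This doubles the memory, and accuracy is restored within two cycles of the last change. The lower bounds apply with $n$ equal to the number of arrivals since that change: draw the new subspaces independently, and treat the earlier stream as random bits.
\end{remark}

\begin{remark}
If $LS\le\Delta d$, the proof of Theorem~\ref{thm:online} also applies with $r=d$. The algorithm then reads $\Oc(\ell^{19}ST_c)$ points. Storing their sketches and the random bits, in place of the vectors $v_j$, takes $\Oc(\ell^{20}S\,dT_c)$ bits. For fixed $S$, the whole tradeoff is therefore attained in polynomial time, up to logarithmic factors.
\end{remark}

Two questions remain open here. For growing $S$, we reach the critical window only by exhaustive search. When $T_c>d$, we have no upper bound that matches Theorem~\ref{thm:noisy} in the range $d^2<M<dT_c$.

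\section{Numerical Example}
\label{sec:example}

The results are asymptotic, and the exponent in $L$ has not been optimized, so we illustrate them by exponents rather than by experiments. Take $S=2$ and $\Delta=d^{-1/10}$. Then $T_c\asymp d^{0.2}$, and Theorem~\ref{thm:main} gives the following values, up to logarithmic factors, for every $2d\le N\le2^d$.
\[
\begin{array}{c|ccccc}
M & d^{2} & d^{1.21} & d^{1.19} & d^{1.11} & d^{1.09}\\ \hline
n^*(M) & d^{0.2} & d^{0.2} & d^{1.01} & d^{1.09} & \infty
\end{array}
\]
Reducing the memory from $d^2$ to $d^{1.21}$ bits costs at most logarithmic factors. Reducing it to $d^{1.19}$ bits multiplies the number of arrivals by about $d^{0.81}$. If the subspaces may be replaced every $\sqrt d$ arrivals, a compressed sliding window can follow them, whereas every algorithm with $d^{1.19}$ bits has worst-case accuracy $1/2+o(1)$.

\begin{thebibliography}{99}\small
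\bibitem{MBD} L.~Madden, S.~Becker, and E.~Dall'Anese, ``Online sparse subspace clustering,'' arXiv:1902.10842, 2019.
\bibitem{EV} E.~Elhamifar and R.~Vidal, ``Sparse subspace clustering: Algorithm, theory, and applications,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2013.
\bibitem{SLX} J.~Shen, P.~Li, and H.~Xu, ``Efficient online minimization for low-rank subspace clustering,'' arXiv:1503.08356, 2015.
\bibitem{SEC} M.~Soltanolkotabi, E.~Elhamifar, and E.~J. Cand\`es, ``Robust subspace clustering,'' \emph{Ann. Statist.}, 2014.
\bibitem{Raz} R.~Raz, ``Fast learning requires good memory: A time-space lower bound for parity learning,'' in \emph{FOCS}, 2016.
\bibitem{SSV} V.~Sharan, A.~Sidford, and G.~Valiant, ``Memory-sample tradeoffs for linear regression with small error,'' in \emph{STOC}, 2019.
\bibitem{OAI} OpenAI, ``Subsphere methods for memory-sample lower bounds in noiseless Gaussian regression,'' preprint, github.com/openai/math, 2026.
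\bibitem{DS} Y.~Dagan and O.~Shamir, ``Detecting correlations with little memory and communication,'' in \emph{COLT}, 2018.
\bibitem{MST} ``Memory-sample tradeoffs in high-dimensional statistics,'' arXiv:2612.42591.
\bibitem{BBS} G.~Brown, M.~Bun, and A.~Smith, ``Strong memory lower bounds for learning natural models,'' in \emph{COLT}, 2022.
\bibitem{FKL} V.~Feldman, G.~Kornowski, and X.~Lyu, ``Trade-offs in data memorization via strong data processing inequalities,'' arXiv:2506.01855, 2025.
\bibitem{Meckes} E.~Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.
\bibitem{OV} F.~Otto and C.~Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, 2000.
\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{BHO} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, 2020.
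\bibitem{ALPC} E.~Aras, K.-Y. Lee, A.~Pananjady, and T.~A. Courtade, ``A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors,'' in \emph{ISIT}, 2019.
\bibitem{AH} K.~Atkinson and W.~Han, \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}, Springer, 2012.
\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{HB} R.~Heckel and H.~B\"olcskei, ``Robust subspace clustering via thresholding,'' \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{HTB} R.~Heckel, M.~Tschannen, and H.~B\"olcskei, ``Dimensionality-reduced subspace clustering,'' arXiv:1507.07105, 2015.
\bibitem{DKKLT} I.~Diakonikolas, D.~M. Kane, D.~Kongsgaard, J.~Li, and K.~Tian, ``Clustering mixture models in almost-linear time via list-decodable mean estimation,'' in \emph{STOC}, 2022.
\bibitem{JLT} A.~Jambulapati, J.~Li, and K.~Tian, ``Robust sub-Gaussian principal component analysis and width-independent Schatten packing,'' in \emph{NeurIPS}, 2020.
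\bibitem{MCJ} I.~Mitliagkas, C.~Caramanis, and P.~Jain, ``Memory limited, streaming PCA,'' in \emph{NeurIPS}, 2013.
\bibitem{DKPP} I.~Diakonikolas, D.~M. Kane, A.~Pensia, and T.~Pittas, ``Streaming algorithms for high-dimensional robust statistics,'' in \emph{ICML}, 2022.
\end{thebibliography}

\end{document}
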